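# The approximability threshold of the metric $p$-$\alpha$-closest-center problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-$\alpha$-closest-center problem asks for $p$ facilities that minimize the largest sum of distances from one of $n$ customers to its $\alpha$ closest open facilities. We study whether the metric problem becomes harder or easier to approximate as $\alpha$ grows. It becomes easier, and the change begins exactly at $\alpha=\ln n$.

For $\alpha\sim c\ln n$, let $\beta=1$ if $c\le1$, and otherwise let $\beta\in(0,1)$ solve $\beta+(1-\beta)\ln(1-\beta)=1/c$. If the customer and facility locations coincide, the approximability threshold is $1+\beta$. For general metric instances it is $\max\{2,1+2\beta\}$. Every larger ratio is achieved by a randomized polynomial-time algorithm that opens exactly $p$ facilities, and no smaller ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For coinciding locations, this gives a $(2+\varepsilon)$-approximation once $\alpha$ exceeds a constant depending on $\varepsilon$, and an approximation scheme when $\alpha/\ln n\to\infty$.

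## 1 Introduction

The $p$-center problem ($p$CP) is one of the few location problems whose approximability is known exactly. Under the triangle inequality and unless $\mathrm P=\mathrm{NP}$, the best ratio is 2 if customer and facility locations coincide, and 3 otherwise (Hsu and Nemhauser, 1979; Hochbaum and Shmoys, 1986). Gaar, Joosten and Sinnl (2026) recently studied the following generalization, in which every customer has backup facilities.

**Definition 1** (The $p$-$\alpha$-closest-center problem)**.** An instance of the $p\alpha$CCP consists of a set $I$ of $n$ customers, a set $J$ of facilities, distances $d_{ij}\ge 0$ and integers $1\le\alpha\le p<|J|$. For $P\subseteq J$, the $\alpha$-distance $d_\alpha(P,i)$ is the sum of the $\alpha$ smallest values $d_{ij}$ with $j\in P$. The task is to minimize $f_\alpha(P)=\max_{i\in I}d_\alpha(P,i)$ subject to $|P|=p$. The optimal value is denoted by $\nu$.

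We consider *metric* instances with $n\ge2$. This means that $d$ is rational and symmetric, is defined on $I\cup J$, vanishes on the diagonal and satisfies the triangle inequality. We set $\omega=1$ for the class of metric instances with $I=J$, and $\omega=2$ for the class of all metric instances.

Increasing $\alpha$ has two opposite effects. The subset formulations of Gaar et al. (2026) grow like $|J|^\alpha$, which suggests a harder problem. On the other hand, a sum of many distances should be less sensitive to the position of each facility. We therefore ask how the best possible approximation ratio depends on $\alpha$.

To state the answer, define
$$h(\beta)=\beta+(1-\beta)\ln(1-\beta)=\sum_{k\ge2}\frac{\beta^k}{k(k-1)}\qquad(0\le\beta\le1),$$
and, for $c>0$,
$$\beta(c)=\max\{\beta\in[0,1]:h(\beta)\le1/c\},\qquad \rho_\omega(c)=\max\{\omega,\ 1+\omega\beta(c)\}.$$
The quotient $h(\beta)/\beta^2$ increases from $1/2$ to $1$. Hence $\beta(c)=1$ if and only if $c\le1$, and
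$$c^{-1/2}\le\beta(c)\le(2/c)^{1/2}\quad(c\ge1),\qquad \beta(c/s)\le\sqrt s\,\beta(c)\quad(c>0,\ s\ge1).\tag{1}$$

We also need some notation. Let $z^+=\max\{z,0\}$. For a vector $\mu\in\mathbb R^J$, a function $g$ on $J$ and sets $U,P\subseteq J$, we write
$$\mu(g)=\sum_{j\in J}\mu_jg(j),\qquad \mu(U)=\sum_{j\in U}\mu_j,\qquad P(g)=\sum_{j\in P}g(j).$$
The *cone* of height $t$ at a location $v$ is the function $b_{v,t}(j)=(t-d_{vj})^+$. For a positive integer $a$, let
$$\Phi_a(P,i,t)=t-\tfrac1aP(b_{i,t}).$$
This value does not increase when $P$ grows. If $t$ is the distance from $i$ to its $a$-th closest facility in $P$, then
$$d_a(P,i)=a\,\Phi_a(P,i,t).\tag{2}$$

### 1.1 Contribution and outline

We show that $\rho_\omega(\alpha/\ln n)$ is the approximability threshold of the metric $p\alpha$CCP for large $\alpha$. For every $\varepsilon>0$ and all $\alpha\ge\alpha_0(\varepsilon)$, we give a randomized polynomial-time algorithm with ratio $\rho_\omega(\alpha/\ln n)+\varepsilon$ (Theorem 10). The constant $\alpha_0$ does not depend on the instance. We also prove the matching hardness result (Theorem 14). Table 1 lists some values.

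| $\alpha/\ln n$ | $\le1$ | 2 | 4 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $I=J$ | 2 | 1.81 | 1.62 | 1.41 | 1.14 | 1 |
| general | 3 | 2.63 | 2.24 | 2 | 2 | 2 |

*Table 1: The thresholds $\rho_1$ and $\rho_2$, rounded to two decimals.*

The curve arises as follows. Under independent rounding, the unluckiest of $n$ customers can lose a fraction $\beta$ of its fractionally assigned facilities. The triangle inequality suggests that replacing a lost facility costs a detour of twice the average assignment distance, which leads to $1+2\beta$. If $I=J$, single detours can still be that long. Our main technical step, Lemma 5, shows that they contribute no more to the deviation than detours of half that length.

Section 2 develops the rounding procedure for bounded distances. Section 3 removes the bound on the distances and presents the algorithm. Section 4 contains the hardness results, and Section 5 concludes.

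### 1.2 Literature review

**The $p\alpha$CCP.** Ristić et al. (2023) give a heuristic for $\alpha=2$ and suggest the general problem. Gaar et al. (2026) develop mixed-integer formulations, lifted lower bounds and an exact algorithm, but do not study approximation ratios. The metric $p\alpha$CCP is a special case of the max-norm $k$-center problem of Deng (2020), whose Theorem 6 yields the ratio $12+\varepsilon$. This is the best published guarantee for general $\alpha$ that we know of.

**Other fault-tolerant problems.** If a customer pays only for its $\alpha$-th closest facility, ratios 2 and 3 are known for every $\alpha$, depending on the variant (Chaudhuri et al., 1998; Khuller et al., 2000). Hajiaghayi et al. (2013) give a constant ratio for minimizing the sum of all $\alpha$-distances.

**Covering with large requirements.** Chen et al. (2016) show that covering integer programs become easier once the requirements exceed the logarithm of the column sums. There the requirements are met and the budget is exceeded, whereas our budget is fixed. Barman et al. (2019) find a tight Poisson-type ratio for maximum multi-coverage, whose objective is a sum over the elements.

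**Techniques we use.** Randomized rounding is due to Raghavan and Thompson (1987), and we combine it with alterations as in Srinivasan (2001). Identity (2) is the usual linearization of a sum of order statistics (Ogryczak and Tamir, 2003). Our selection of disjoint balls follows Hochbaum and Shmoys (1986) and Plesník (1987). The stopping rule in Lemma 5 is in the spirit of Frieze and Kannan (1999). The hardness proof adapts the set cover reductions of Feige (1998) and Moshkovitz (2015), starting from a theorem of Dinur and Steurer (2014).

## 2 Rounding of fractional solutions

In this section, we round fractional solutions that are normalized so that every customer receives one unit of service.

**Definition 2.** Let $D\ge1$ be an upper bound on all distances. A *$D$-bounded fractional solution* consists of a vector $\mu\in\mathbb R^J_{\ge0}$ and, for each $i\in I$, a probability vector $\kappa_i\le\mu$ and numbers $z_i\in[0,D]$ and $\ell_i\in(0,D]$ with $\sum_j\kappa_{ij}d_{ij}\le z_i$. It must be of one of two types.

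- *Type 1:* $I=J$, and all $z_i$ and $\ell_i$ equal a common number $R$.
- *Type 2:* $\kappa_i(\{j:d_{ij}\le\ell_i/2\})\ge1/D$ for all $i\in I$.

Here $z_i$ bounds the fractional cost of $i$, and $\ell_i$ plays the role of the detour. Our goal is a set of facilities for which $i$ pays about $z_i+\beta\ell_i$.

Throughout the section, $n\ge2$ is any upper bound on $|I|$. We fix $D$ and a small $\eta>0$, and let $G$ be the set of multiples of $\eta$ in $[0,D]$. Let $A$ be a positive integer with $\mu_j\le1/A$ for all $j$. Since $\mu(J)\ge1$, we have $A\le|J|$. Asymptotic notation refers to $A\to\infty$, uniformly in the instance and in $n$.

Let $S\subseteq J$ contain each $j$ independently with probability $A\mu_j$. By Chebyshev's inequality,
$$|S|\le(1+\eta/2)A\mu(J)\quad\text{with probability }1-o(1).\tag{3}$$

For $\lambda>0$ and $z\ge0$, define
$$\psi_\lambda(z)=\frac{1-e^{-\lambda z}}{\lambda},\qquad \varphi_\lambda(z)=z-\psi_\lambda(z)=\lambda z^2\int_0^1(1-w)e^{-\lambda zw}\,dw.$$
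The function $\varphi_\lambda$ is convex, satisfies $\varphi_\lambda(0)=0$ and $0\le\varphi_\lambda'\le1$, and $\varphi_\lambda(z)/z^2$ is nonincreasing. We use the following form of the Chernoff bound.

**Lemma 3.** For every function $g\ge0$ and all $\lambda,\gamma>0$,
$$\Pr\big[S(g)\le A(\mu(\psi_\lambda\circ g)-\gamma)\big]\le e^{-\lambda\gamma A}.$$
If moreover $g\le K$ and $0<\delta\le K$, then $S(g)\ge A(\min\{\mu(g),K\}-\delta)$ except with probability at most $e^{-\delta^2A/(2K^2)}$.

*Proof.* We have
$$\mathbb E\,e^{-\lambda S(g)}=\prod_j\big(1-A\mu_j(1-e^{-\lambda g(j)})\big)\le e^{-\lambda A\mu(\psi_\lambda\circ g)},$$
so Markov's inequality gives the first claim. For the second, use $\psi_\lambda\circ g\ge(1-\lambda K/2)g$ with $\lambda=\delta/K^2$ and $\gamma=\delta/2$. ∎

### 2.1 Rounding with local repair

If $A\le\ln n$, a union bound over the customers is not available. Instead, we serve most customers through a nearby facility around which the sample behaves as expected, and we repair the others.

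**Proposition 4.** In randomized polynomial time one can compute $P\subseteq J$ such that, with probability $1-o(1)$, we have $|P|\le(1+\eta)A\mu(J)$ and
$$\Phi_A(P,i,t)\le z_i+\ell_i+3\eta\qquad\text{for all }i\in I,\ t\in[0,D].$$

*Proof.* Let $r_i=R+\eta$ for type 1 and $r_i=\ell_i/2$ for type 2, and let $B_i=\{j\in J:d_{ij}\le r_i\}$. Then $\mu(B_i)\ge\eta/(2D)$, by Markov's inequality for type 1 and by definition for type 2.

Call $f\in J$ *good* if $S(b_{f,t})\ge A(\min\{\mu(b_{f,t}),D\}-\eta)$ for all $t\in G$. Let $X$ be the set of facilities that are not good. Lemma 3 gives $\mathbb E\,\mu(X)\le e^{-\Omega(A)}\mu(J)$. Call a customer $i$ *exposed* if $B_i\subseteq X$.

Starting from $P=S$, we perform $A$ rounds. In each round, we scan the exposed customers that have not been selected before, in nondecreasing order of $r_i+z_i$. We select $i$ if $B_i$ is disjoint from the balls of the customers already selected in this round. For every selected customer, we add its $A$ closest facilities to $P$. For type 1, these are chosen to include the customer itself.

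Each round selects at most $2D\mu(X)/\eta$ customers. Thus $\mathbb E|P\setminus S|\le A^2e^{-\Omega(A)}\mu(J)$, and the bound on $|P|$ follows from (3) and Markov's inequality. It remains to bound $\Phi_A$.

First, let $i$ not be exposed, and let $f\in B_i$ be good. If $t\le r_i$, the claim follows from $\Phi_A\le t$. Otherwise, let $t'$ be the largest element of $G$ with $t'\le t-r_i$, so that $b_{i,t}\ge b_{f,t'}$. For type 1, we have $\mu(b_{f,t'})\ge\kappa_f(b_{f,t'})\ge t'-R$. For type 2, we have $\mu(b_{f,t'})\ge\kappa_i(b_{f,t'})\ge t'-r_i-z_i$. Since $f$ is good, both cases give $S(b_{i,t})\ge A(t-z_i-\ell_i-3\eta)$.

Second, let $i$ be selected. As $\kappa_{ij}\le1/A$ for all $j$, its $A$ closest facilities ensure
$$P(b_{i,t})\ge A\kappa_i(b_{i,t})\ge A(t-z_i)\qquad\text{for all real }t.$$

Finally, let $i$ be exposed and never selected. Then every round selects some $i'$ with $B_i\cap B_{i'}\ne\emptyset$ and $r_{i'}+z_{i'}\le r_i+z_i$. For type 1, these customers are $A$ distinct open facilities within distance $2R+2\eta$ of $i$, which proves the claim. For type 2, we have $b_{i,t}\ge b_{i',t-r_i-r_{i'}}$, and hence $\Phi_A(P,i,t)\le r_i+r_{i'}+z_{i'}\le z_i+\ell_i$. ∎

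### 2.2 Approximation by few cones

To improve on Proposition 4, we split the cone of a customer into two parts. The first is a maximum of boundedly many cones at facilities, and will be rounded almost without loss. Only the second is exposed to large deviations. The next lemma bounds its effect in the form required by Lemma 3.

Let $W=\{j:\mu_j>0\}$ and $q=\lceil5D/\eta\rceil$.

**Lemma 5.** Let $i\in I$, $t\in[0,D]$ and $b=b_{i,t}$, and assume $\mu(\{b>0\})\le5$. Then there is a function $H$ with $0\le H\le b$, which is the pointwise maximum of zero and at most $q$ cones $b_{f,b(f)}$ with $f\in W$, such that for all $\lambda>0$,
$$\mu(H)+\mu\big(\psi_\lambda\circ(b-H)\big)\ge t-z_i-\varphi_\lambda(\ell_i)-2\eta.$$

*Proof.* Since $b$ is nonnegative and 1-Lipschitz, every cone $b_{f,b(f)}$ is at most $b$. Write $\varphi=\varphi_\lambda$. Given $H$, put $L=b-H$ and $\sigma=(\mu-\kappa_i)(H)\ge0$. From $\kappa_i\le\mu$ and $\kappa_i(b)\ge t-z_i$, we obtain
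$$\mu(H)+\mu(\psi_\lambda\circ L)\ge\sigma+\kappa_i(H+L-\varphi\circ L)\ge\sigma+t-z_i-\kappa_i(\varphi\circ L).$$
It therefore suffices to choose $H$ such that
$$\kappa_i(\varphi\circ L)\le\varphi(\ell_i)+\sigma+2\eta.\tag{4}$$

For type 2, take $f\in W$ with $d_{if}\le\ell_i/2$ and let $H=b_{f,b(f)}$. Then $b(f)-d_{fj}\ge t-d_{ij}-2d_{if}$ for all $j$. Hence $L\le\ell_i$, and (4) holds.

For type 1, start with $H=0$. As long as replacing $H$ by $\max\{H,b_{f,b(f)}\}$ increases $\mu(H)$ by more than $\eta$ for some $f\in W$, make this replacement. Since $\mu(b)\le5D$, there are at most $q$ steps. At the end, the numbers $\xi(f,j)=(b(f)-d_{fj}-H(j))^+$ satisfy
$$d_{fj}\ge b(f)-H(j)-\xi(f,j)\quad(f,j\in W),\qquad\sum_j\mu_j\xi(f,j)\le\eta\quad(f\in W).\tag{5}$$
Define
$$b^*=\max_{f\in W}b(f),\qquad\delta=b^*-\kappa_i(b)\ge0,\qquad s=R+\sigma+\eta.$$
We show that $L$ has mean at most $s-\delta$ under $\kappa_i$ and, up to a small error, maximum at most $s+\delta$.

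For the mean, choose $f\in W$ with $b(f)=b^*$. As $I=J$, the vector $\kappa_f$ exists. Averaging the first inequality of (5) over $j$ with weights $\kappa_{fj}\le\mu_j$ yields $R\ge b^*-\mu(H)-\eta$. Therefore
$$0\le\kappa_i(L)=b^*-\delta-\mu(H)+\sigma\le s-\delta.\tag{6}$$

For the maximum, fix $j\in W$. Applying (5) in both directions, and using $L(j)\le b(j)\le b^*$, we get for every $f\in W$
$$d_{jf}\ge L(j)-(b^*-b(f))-\xi(f,j),\qquad d_{jf}\ge L(j)-H(f)-\xi(j,f).$$
Multiply the first inequality by $\min\{\kappa_{jf},\kappa_{if}\}$, which is at most $\kappa_{if}$. Multiply the second by $(\kappa_{jf}-\kappa_{if})^+$, which is at most $\mu_f-\kappa_{if}$. The two weights add up to $\kappa_{jf}$, so summing over $f$ gives
$$R\ge L(j)-\delta-r(j)-\sigma-\eta,\qquad\text{where }r(j)=\sum_f\kappa_{if}\,\xi(f,j).$$
Thus $L(j)\le s+\delta+r(j)$. Moreover, $\kappa_i(r)\le\eta$ by (5).

Since $\varphi$ is convex, nondecreasing and 1-Lipschitz with $\varphi(0)=0$, it follows that
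$$\varphi(L(j))\le L(j)\,\frac{\varphi(s+\delta)}{s+\delta}+r(j)\qquad(j\in W).$$
We average this with $\kappa_i$, and use (6) and the monotonicity of $\varphi(z)/z^2$:
$$\kappa_i(\varphi\circ L)\le(s^2-\delta^2)\,\frac{\varphi(s+\delta)}{(s+\delta)^2}+\eta\le\varphi(s)+\eta\le\varphi(R)+\sigma+2\eta.$$
This is (4). ∎

### 2.3 Rounding above $\ln n$

We first assume that $\mu$ has no very small positive entries. This allows us to round all the functions $H$ from Lemma 5 simultaneously.

**Proposition 6.** Assume $A>\ln n$ and $\mu_j\ge A^{-2}$ for all $j\in W$. In randomized polynomial time one can compute $P\subseteq J$ such that, with probability $1-o(1)$, we have $|P|\le(1+\eta)A\mu(J)$ and
$$\Phi_A(P,i,t)\le z_i+\beta(A/\ln n)\,\ell_i+(D+4)\eta\qquad\text{for all }i\in I,\ t\in[0,D].$$

*Proof.* A *light ball* is a nonempty set $\{j\in W:d_{fj}<r\}$ with $f\in W$ whose $\mu$-mass is at most 5. It has at most $5A^2$ elements. Balls with the same center are nested, so each of the $|W|\le A^2\mu(J)$ centers has at most $5A^2$ light balls. The sizes of all light balls thus sum to at most $25A^6\mu(J)$.

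Call a facility *popular* if it lies in more than $A^6$ light balls. There are at most $25\mu(J)$ popular facilities. Deleting them from a light ball gives a *trimmed ball*, and each trimmed ball meets at most $5A^8$ others. A *cluster* is a union of at most $q$ trimmed balls whose intersection graph is connected. Adding one ball at a time shows that there are at most $A^{O(q)}\mu(J)$ clusters, and that they can be listed in polynomial time. Each has mass at most $5q$ and at most $5qA^2$ elements.

Let $P$ be the union of $S$, the popular facilities, and all clusters $U$ with $|S\cap U|<A(\mu(U)-\eta/q)$. By Lemma 3, a given cluster is added with probability $e^{-\Omega(A)}$. Hence $\mathbb E|P\setminus S|\le(25+o(1))\mu(J)$, and the bound on $|P|$ follows from (3) and Markov's inequality.

Since $\mu_j\le1/A$, every cluster $U$ now satisfies $|P\cap U|\ge A(\mu(U)-\eta/q)$. A union of at most $q$ light balls is a disjoint union of popular facilities and at most $q$ clusters. Consequently,
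$$|P\cap U|\ge A(\mu(U)-\eta)\quad\text{for every union $U$ of at most $q$ light balls.}\tag{7}$$

Fix $i\in I$ and $t\in G$, and let $b=b_{i,t}$. Call $t$ *heavy* for $i$ if $\mu(\{b>0\})>5$. In this case, apply Lemma 3 to the indicator of $\{b>0\}$ with $\lambda=1$ and $\gamma=2$. As $5(1-1/e)>3$, the set $S$ contains at least $A$ facilities at distance less than $t$ from $i$, except with probability $e^{-2A}\le e^{-A}/n$.

If $t$ is not heavy, take $H$ from Lemma 5. It does not depend on $S$. For $w\ge0$, the set $\{j\in W:H(j)>w\}$ is a union of at most $q$ balls, which are light because they lie in $\{b>0\}$. Integrating (7) over $w\in[0,D]$ gives
$$P(H)\ge A(\mu(H)-D\eta).$$
Let $\beta=\beta(A/\ln n)<1$, so that $h(\beta)=(\ln n)/A$. Apply Lemma 3 to $b-H$ with
$$\lambda=-\frac{\ln(1-\beta)}{\ell_i},\qquad\gamma=\frac{h(\beta)}\lambda+\eta.$$
By (1), $\lambda\ge\beta/D\ge\sqrt{(\ln2)/A}\,/D$. The failure probability is therefore at most $e^{-\lambda\eta A}/n\le e^{-\Omega(\sqrt A)}/n$. Outside the failure event, Lemma 5 yields
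$$\Phi_A(P,i,t)\le z_i+\varphi_\lambda(\ell_i)+\frac{h(\beta)}\lambda+(D+3)\eta=z_i+\beta\ell_i+(D+3)\eta,$$
because $\varphi_\lambda(\ell_i)=\ell_i-\beta/\lambda$ and $h(\beta)/\lambda=\beta/\lambda-(1-\beta)\ell_i$.

With probability $1-o(1)$, no pair $(i,t)\in I\times G$ fails. Now let $t\in[0,D]$ be arbitrary, and let $t'\le t$ be the largest element of $G$ that is not heavy for $i$. It exists since 0 is not heavy. The slope of $\Phi_A(P,i,\cdot)$ is at most 1 everywhere. If $t>t'+\eta$, then $t'+\eta$ is heavy, and the slope is at most 0 from there on. In either case, $\Phi_A(P,i,t)\le\Phi_A(P,i,t')+\eta$. ∎

The following theorem combines the two procedures and restores the budget.

**Theorem 7.** Fix $D\ge1$ and $\varepsilon>0$, and let $a$ be a sufficiently large integer. Given a $D$-bounded fractional solution with $\mu_j\le1/a$ for all $j$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a set $P\subseteq J$ with $|P|\le a\mu(J)$ and
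$$\Phi_a(P,i,t)\le z_i+\beta(a/\ln n)\,\ell_i+\varepsilon\qquad\text{for all }i\in I,\ t\in[0,D].$$

*Proof.* Let $A=\lfloor a/(1+\eta)^3\rfloor$. If $A\le\ln n$, then $\beta(A/\ln n)=1$, and we apply Proposition 4.

Otherwise, we first sparsify $\mu$. Independently for every $j$ with $0<\mu_j<A^{-2}$, set $\mu'_j=A^{-2}$ with probability $A^2\mu_j$, and $\mu'_j=0$ otherwise. Keep all other entries. Let $\kappa'_{ij}=\kappa_{ij}\mu'_j/\mu_j$ for $j\in W$, and $\kappa'_{ij}=0$ elsewhere.

These changes preserve expectations, and all random entries lie in $[0,A^{-2}]$. By Bernstein's inequality, each of the following fails with probability $e^{-\Omega(A^2)}$:
$$\mu'(J)\le(1+\eta)\mu(J),\qquad\frac1{1+\eta}\le\kappa'_i(J)\le\frac32,\qquad\sum_j\kappa'_{ij}d_{ij}\le z_i+\eta,$$
and, for type 2, $\kappa'_i(\{j:d_{ij}\le\ell_i/2\})\ge3/(4D)$. Since $n<e^A$, they hold for all customers with probability $1-o(1)$.

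The vectors $(1+\eta)\mu'$ and $\kappa'_i/\kappa'_i(J)$ then form a $2D$-bounded fractional solution of the same type. Here $z_i$ is replaced by $(1+\eta)(z_i+\eta)$, and for type 1 so is $\ell_i$. The positive entries of $(1+\eta)\mu'$ lie in $[A^{-2},1/A]$, so Proposition 6 applies.

In both cases, $|P|\le(1+\eta)^3A\mu(J)\le a\mu(J)$. Furthermore,
$$\Phi_a(P,i,t)=(1-A/a)\,t+(A/a)\,\Phi_A(P,i,t),$$
and $\beta(A/\ln n)\le\sqrt{a/A}\,\beta(a/\ln n)$ by (1). For large $a$, the total error is at most an absolute constant times $D\eta$. Choosing $\eta$ small enough finishes the proof. ∎

## 3 Solution algorithm

Theorem 7 controls only distances up to a constant multiple of $\nu/\alpha$, whereas a single distance in an optimal solution can be as large as $\nu$. The LP-relaxation of the assignment formulation (F1) of Gaar et al. (2026) does not capture such distances.

**Example 8.** Let $I=J$ consist of $k\ge2$ groups of $\alpha$ coinciding locations, with distance 1 between groups, and let $p=k\alpha-1$. Then $\nu=1$. Opening every location to the same extent gives a fractional solution of value $1/k$.

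We therefore split the instance into well-separated parts and give each part an integer budget. Fix a large integer $\tau\ge100$. Suppose that we have a guess for $\nu$, and scale the distances so that the guess equals $\alpha$.

Join two customers if their distance is at most $\tau$, and consider the connected components of this graph. Assign each facility to a component containing one of its closest customers. For a component $C$, let $J_C$ be the set of assigned facilities, and let
$$J_C^{\rm in}=\{j\in J:d(j,C)\le\tau/2\}\subseteq J_C,\qquad J_C^{\rm out}=J_C\setminus J_C^{\rm in},\qquad\Delta_C=d(C,I\setminus C)>\tau.$$
If $C=I$, we set $\Delta_C=\infty$ and use $0\cdot\infty=0$. For $\omega=1$, we have $J_C=J_C^{\rm in}=C$. For both values of $\omega$, every facility outside $J_C$ has distance at least $\Delta_C/\omega$ from $C$.

A *plan* for $C$ is a pair of integers $(k,k')$ with $1\le k\le|J_C^{\rm in}|$ and $0\le k'\le\min\{|J_C^{\rm out}|,\alpha-a\}$, where $a=\min\{k,\alpha\}$. Its *size* is $k+k'$. The plan opens $k$ facilities in $J_C^{\rm in}$ and $k'$ in $J_C^{\rm out}$, and borrows $k''=\alpha-a-k'$ facilities from elsewhere. Let $\Gamma$ be the sum of the $k'$ smallest values $d(j,C)$ with $j\in J_C^{\rm out}$, plus $k''\Delta_C/\omega$. The plan is *admissible* if the following linear system, in which $j$ ranges over $J_C^{\rm in}$, is feasible:
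$$\begin{aligned}
\sum\nolimits_jy_j&=k,\\
\sum\nolimits_jx_{ij}&=a&&\forall i\in C,\\
\sum\nolimits_j\min\{d_{ij},\tau/\omega\}\,x_{ij}&\le\alpha-\Gamma&&\forall i\in C,\\
0\le x_{ij}\le y_j&\le1&&\forall i\in C,\ \forall j.
\end{aligned}\tag{8}$$

**Lemma 9.** If $\nu\le\alpha$, then the components have admissible plans of total size at most $p$.

*Proof.* Let $P^*$ be optimal and fix $C$. Let $k=|P^*\cap J_C^{\rm in}|$. This is positive because every customer has a facility of $P^*$ within distance 1. For $i\in C$, give $j\in P^*$ the weight

- $\min\{d_{ij},\tau/\omega\}$ if $j\in J_C^{\rm in}$,
- $d(j,C)$ if $j\in J_C^{\rm out}$,
- $\Delta_C/\omega$ if $j\notin J_C$.

Each weight is at most $d_{ij}$, so the $\alpha$ smallest weights sum to at most $\alpha$. Weights of the last two kinds exceed $\tau/\omega$ and do not depend on $i$. With a fixed rule for ties, the $\alpha$ smallest weights thus consist of $a$ weights of the first kind, $k'$ of the second and $k''$ of the third, where $k'$ and $k''$ do not depend on $i$. The last two groups sum to at least $\Gamma$.

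Let $y$ be the indicator of $P^*\cap J_C^{\rm in}$, and let $x_i$ be the indicator of the first group. Then (8) holds, and $k+k'\le|P^*\cap J_C|$. The sets $J_C$ are disjoint, which proves the claim. ∎

**Theorem 10.** For every $\varepsilon>0$ and $\omega\in\{1,2\}$, there are a constant $\alpha_0$ and a randomized polynomial-time algorithm with the following property. On every instance of class $\omega$ with $\alpha\ge\alpha_0$, it returns with probability at least $2/3$ a feasible solution $P$ with
$$f_\alpha(P)\le\big(\rho_\omega(\alpha/\ln n)+\varepsilon\big)\,\nu.$$

*Proof.* Let $\rho=\rho_\omega(\alpha/\ln n)$ and $D=\tau+30$. In this proof, all constants hidden by $O(\cdot)$ are absolute.

For the current guess, we find an admissible plan of minimum size for each component by enumeration. If some component has none, or if the total size exceeds $p$, then the guess is smaller than $\nu$ by Lemma 9, and we discard it. Otherwise, we construct a solution of value at most $(\rho+O(1/\tau))\alpha$ as follows.

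*Rounding within a component.* Fix $C$, its plan and a solution $(x,y)$ of (8). Since $(\alpha-a)\tau/2\le\Gamma\le\alpha$, we have
$$\alpha-a\le2\alpha/\tau,\qquad\bar z:=(\alpha-\Gamma)/a\le1.$$
Consider the customers $C$ and the facilities $J_C^{\rm in}$ with the metric $\min\{d,D\}$. This truncation does not change cones of height at most $D$. Put $\mu=y/a$ and $\kappa_i=x_i/a$.

For $\omega=1$, this is a $D$-bounded fractional solution of type 1 with $R=\bar z+30/\tau$, because $\min\{d,D\}\le(D/\tau)\min\{d,\tau\}$.

For $\omega=2$, let
$$u_i=\sum_{j:\,d_{ij}>\tau/2}\kappa_{ij},\qquad v_i=\sum_{j:\,d_{ij}\le\tau/2}\kappa_{ij}d_{ij}.$$
By (8), $v_i+u_i\tau/2\le\bar z$, and in particular $u_i\le2/\tau$. Define
$$z_i=v_i+Du_i,\qquad\frac{\ell_i}2=\frac{v_i}{1-3/\tau}+\frac1\tau.$$
The facilities with $\ell_i/2<d_{ij}\le\tau/2$ have $\kappa_i$-mass at most $1-3/\tau$. Hence those with $d_{ij}\le\ell_i/2$ have mass at least $1/\tau$, and we have a $D$-bounded fractional solution of type 2. For every $\beta\in[0,1]$, it satisfies
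$$z_i+\beta\ell_i\le(1+2\beta)v_i+2\cdot\frac{u_i\tau}2+O(1/\tau)\le\max\{1+2\beta,2\}\,\bar z+O(1/\tau).$$

By (1), $\beta(a/\ln n)\le\beta(\alpha/\ln n)+O(1/\tau)$. So if $\alpha_0$ is large in terms of $\tau$, Theorem 7 with error $1/\tau$ provides, for both values of $\omega$, a set $P_C\subseteq J_C^{\rm in}$ with $|P_C|\le k$ and
$$\Phi_a(P_C,i,t)\le\rho\bar z+O(1/\tau)\le4\qquad\text{for all }i\in C,\ t\in[0,D].\tag{9}$$
As $\Phi_a$ is piecewise linear in $t$, these conditions can be tested in polynomial time, using a rational approximation of $\rho$ within $1/\tau$. With $O(\log n)$ repetitions per component, all components succeed with probability at least $2/3$.

We extend $P_C$ within $J_C^{\rm in}$ to exactly $k$ facilities, and also open the $k'$ facilities of $J_C^{\rm out}$ closest to $C$. Over all components, this opens at most $p$ facilities. We extend their union to a set $P$ of size $p$.

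*Bounding the $\alpha$-distances.* By (9) with $t=10$, every $i\in C$ has at least $0.6a\ge\alpha/2$ facilities of $P_C$ within distance 10.

Suppose that some customer of $C$ has distance more than 20 from $i$. By connectivity, there is $i'\in C$ with $20<d_{ii'}\le20+\tau$. The balls of radius 10 around $i$ and $i'$ are disjoint, so $P_C$ has at least $1.2a$ facilities within distance $D$ of $i$. If there is no such customer, all $k\ge a$ facilities of $P_C$ lie within distance $20+\tau/2$ of $i$.

In either case, the $a$-th closest facility of $P_C$ is within distance $D$ of $i$. Thus (2) and (9) give
$$d_a(P_C,i)\le\rho(\alpha-\Gamma)+O(\alpha/\tau).$$
If $a=\alpha$, this is the desired bound.

If $a<\alpha$, then $|P_C|=a$, so the first case is impossible and $C$ has diameter at most 20. Each of the $k'$ opened facilities $j\in J_C^{\rm out}$ is then within distance $d(j,C)+20$ of $i$. If $k''>0$, take a customer of another component $C'$ at distance $\Delta_C$ from $C$. It has at least $\alpha/2\ge k''$ facilities of $P_{C'}$ within distance 10, and these are within distance $\Delta_C+30$ of $i$. So the remaining $\alpha-a$ facilities cost at most $\omega\Gamma+30(\alpha-a)$. Since $\omega\le\rho$, we get $d_\alpha(P,i)\le(\rho+O(1/\tau))\alpha$.

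*Choosing the guess.* Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances of the original instance. If there are none, every solution is optimal. We try the guesses $(d_{\min}/5)(1+1/\tau)^s$ for $s=0,1,\dots$, up to the first one above $\alpha d_{\max}$, and return the best solution found. If $\nu>0$, some guess lies in $[\nu,(1+1/\tau)\nu]$. If $\nu=0$, the first guess gives a value below $d_{\min}$, which must be zero. Taking $\tau$ large in terms of $\varepsilon$ finishes the proof. ∎

## 4 Hardness of approximation

In this section, we show that the fraction $\beta$ lost by independent rounding cannot be avoided by any efficient algorithm.

A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end.

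**Theorem 11** (Dinur and Steurer, 2014, Corollary 1.4)**.** For label cover instances of size $N$, with $|E|,|\Sigma|\le N$, it is NP-hard to distinguish yes-instances, in which some labeling satisfies all edges, from no-instances, in which every labeling satisfies at most a fraction $(\ln N)^{-3}$ of them.

We also need a converse of Lemma 3 that allows multiplicities. Its proof is a standard change of measure.

**Lemma 12.** Let $\theta,\eta\in(0,1)$ and $\gamma>(1+\eta)h(1-\theta)$. There are an integer $r\ge2$ and a constant $\zeta>0$ such that the following holds for all $\alpha\ge1$. If $X_1,\dots,X_k$ are independent Bernoulli variables with mean $1/r$, and $w_1,\dots,w_k$ are positive integers with sum at most $K=(1+\eta)r\alpha$, then
$$\Pr\Big[\sum\nolimits_sw_sX_s\le(1+\eta)^2\theta\alpha\Big]\ge\zeta e^{-\gamma\alpha}.$$

*Proof.* The relative entropy of a Bernoulli variable with mean $\theta/r$ with respect to one with mean $1/r$ is
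$$h_r=\frac\theta r\ln\theta+\Big(1-\frac\theta r\Big)\ln\frac{r-\theta}{r-1}\ge0.$$
Since $rh_r\to h(1-\theta)$, we can fix $r$ with $(1+\eta)rh_r<\gamma$.

Let $\mathbb Q$ be the law under which the $X_s$ are independent with mean $\theta/r$. By Markov's inequality, the event in question has $\mathbb Q$-probability at least $\eta/2$. Under $\mathbb Q$, the log-likelihood ratio $\ln(d\mathbb Q/d\Pr)$ is a sum of $k\le K$ independent bounded terms with mean $h_r$. By Chebyshev's inequality, it is at most $Kh_r+O(\sqrt\alpha)$ with $\mathbb Q$-probability at least $1-\eta/4$.

Intersecting the two events shows that the desired probability is at least $(\eta/4)e^{-Kh_r-O(\sqrt\alpha)}$. This is at least $\zeta e^{-\gamma\alpha}$ for a suitable constant $\zeta$. ∎

From now on, $\alpha(n)$ denotes a polynomially bounded function with positive integer values that is computable in time polynomial in $n$.

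**Proposition 13.** Assume $\alpha(n)\le c\ln n$ for all large $n$, and let $\theta,\eta\in(0,1)$ satisfy $(1+\eta)h(1-\theta)<1/c$. There is a randomized polynomial-time reduction that maps a label cover instance of sufficiently large size $N$ to integers $n$, $\alpha=\alpha(n)$ and $p$, and a bipartite graph with sides $I_0$ and $J_0$. They satisfy $|I_0|+|J_0|\le n$ and $\alpha\le p<|J_0|$, and the following holds.

1. For a yes-instance, some $P\subseteq J_0$ with $|P|=p$ contains at least $\alpha$ neighbors of every vertex of $I_0$.
2. For a no-instance, with probability $1-o(1)$ as $N\to\infty$, every $P\subseteq J_0$ with $|P|\le p$ leaves more than $p$ vertices of $I_0$ with at most $(1+\eta)^2\theta\alpha$ neighbors in $P$.

*Proof.* Choose $\gamma$ with $(1+\eta)h(1-\theta)<\gamma<1/c$, and take $r$ and $\zeta$ from Lemma 12. Choose $\gamma'\in(c\gamma,1)$ and an integer $Q$ with $Q(1-\gamma')>2r+2$. Set
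$$n=N^Q,\qquad\alpha=\alpha(n),\qquad K=(1+\eta)r\alpha,\qquad p=\alpha|E|,\qquad M=\lceil n^{\gamma'}\rceil.$$
Draw $M$ independent uniformly random maps $\chi:\Sigma\to\{1,\dots,r\}$.

The set $J_0$ consists of $\alpha$ copies of every pair $(g,\sigma)\in E\times\Sigma$. A *test* is a sequence of edges $(e_1,g_1,\dots,e_r,g_r)$ such that $e_1,\dots,e_r$ have the same right end and each $g_s$ has the same left end as $e_s$. For every test and every drawn map $\chi$, the set $I_0$ contains $p+1$ vertices. They are adjacent to all copies of the pairs $(g_s,\sigma)$ for which $\pi_{e_s}(\sigma)$ is defined and $\chi(\pi_{e_s}(\sigma))=s$. The number of vertices is at most $\alpha N^2+(p+1)N^{2r}M$, which is at most $n$ for large $N$.

For a yes-instance, fix a labeling that satisfies all edges. For every $g\in E$, put into $P$ the $\alpha$ copies of $(g,\sigma)$, where $\sigma$ is the label of the left end of $g$. Consider a test and a map $\chi$, and let $s$ be the value of $\chi$ at the label of the common right end. The $\alpha$ copies chosen for $g_s$ are adjacent to the corresponding vertices of $I_0$. This proves the first statement.

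For the second, call a multiset of at most $K$ pairs $(\sigma,s)\in\Sigma\times\{1,\dots,r\}$ *consistent* if no $\sigma$ occurs with two different values of $s$. A map $\chi$ *matches* $(\sigma,s)$ if $\chi(\sigma)=s$. By Lemma 12, a random map matches at most $(1+\eta)^2\theta\alpha$ members of a given consistent multiset with probability at least $\zeta n^{-c\gamma}$. The probability that none of the drawn maps does so is at most $\exp(-\zeta n^{\gamma'-c\gamma})$. There are at most $(rN+1)^K=e^{O(\ln^2N)}$ consistent multisets. Hence, with probability $1-o(1)$, each of them has such a map among the drawn ones. We assume this from now on.

Consider a no-instance and $P\subseteq J_0$ with $|P|\le p$. Let $P_g$ be the multiset of labels $\sigma$ of the copies of $(g,\sigma)$ in $P$. The *list* of a test is the multiset of all defined pairs $(\pi_{e_s}(\sigma),s)$ with $1\le s\le r$ and $\sigma\in P_{g_s}$. For a vertex of $I_0$ belonging to this test and a map $\chi$, the number of neighbors in $P$ is at most the number of list members matched by $\chi$. It thus suffices to find a test with $Z:=\sum_s|P_{g_s}|\le K$ whose list is consistent.

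Choose a random test as follows. Pick a right vertex with probability proportional to its degree, and independent uniform edges $e_1,\dots,e_r$ at this vertex. Then pick each $g_s$ independently and uniformly among the edges at the left end of $e_s$. Every $g_s$ is uniform on $E$, so $\mathbb EZ\le r\alpha$ and $\Pr[Z\le K]\ge\eta/2$.

To bound the probability of an inconsistency, consider the following random labeling, with independent choices at all vertices.

- A left vertex picks a uniform incident edge $g$ and takes a uniform member of $P_g$.
- A right vertex picks a uniform incident edge $e'$, a uniform edge $g'$ at the left end of $e'$ and a uniform $\sigma'\in P_{g'}$, and takes $\pi_{e'}(\sigma')$.

If a choice is undefined, the label is arbitrary. For a uniform edge $e$, the tuple $(e,g,e',g')$ formed by the choices at its two ends has the same distribution as $(e_s,g_s,e_{s'},g_{s'})$ for any $s\ne s'$. If $|P_g|,|P_{g'}|\le K$ and $\pi_e(P_g)$ meets $\pi_{e'}(P_{g'})$, then $e$ is satisfied with conditional probability at least $K^{-2}$.

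Since we have a no-instance, the probability that $Z\le K$ and the list is inconsistent is therefore at most $r^2K^2(\ln N)^{-3}=o(1)$. Hence the required test exists. ∎

**Theorem 14.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $\varepsilon>0$. Consider the instances of class $\omega$ with $\alpha=\alpha(n)$.

1. If $\alpha(n)\le c\ln n$ for all large $n$, no randomized polynomial-time algorithm achieves the ratio $\rho_\omega(c)-\varepsilon$.
2. If $\omega=2$, no such algorithm achieves the ratio $2-\varepsilon$, however fast $\alpha(n)$ grows.

*Proof.* We begin with the second statement. To a bipartite graph between customers and facilities, associate the metric with distance 1 between adjacent vertices, 3 between nonadjacent vertices on opposite sides, and 2 between distinct vertices on the same side.

Apply this to the incidence graph of a set cover instance with $n$ elements as customers and budget $k$, where $k$ is positive and smaller than the number of sets. Add $\alpha-1$ facilities at the location of each customer, and let $p=(\alpha-1)n+k$. A solution has value at most 1 if and only if it opens all added facilities and a cover by $k$ sets. Every other solution has value at least 2. This proves the second statement.

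For the first statement, it remains to exclude ratios below $1+\omega\beta(c)$. Apply Proposition 13 with $\theta\in(1-\beta(c),1)$ and a sufficiently small $\eta$.

For $\omega=2$, duplicate vertices of $I_0$ until there are exactly $n$ customers, take $J=J_0$, and use the metric above.

For $\omega=1$, add isolated vertices to $J_0$ until the graph has exactly $n$ vertices, and let $I=J$ be its vertex set. Two distinct vertices have distance 1 if they are adjacent or both lie in $J_0$, and distance 2 otherwise.

For a yes-instance, both constructions give $\nu\le\alpha$. For a no-instance, with probability $1-o(1)$, every solution leaves some vertex of $I_0$ unopened and with at most $(1+\eta)^2\theta\alpha$ open neighbors. All other open facilities have distance $1+\omega$ from this vertex, so
$$\nu\ge\alpha\big(1+\omega-\omega(1+\eta)^2\theta\big).$$
As $\theta\downarrow1-\beta(c)$ and $\eta\downarrow0$, the factor tends to $1+\omega\beta(c)$. Theorem 11 finishes the proof. ∎

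We close by combining the upper and lower bounds. Set $\beta(0)=1$ and $\beta(\infty)=0$.

**Corollary 15.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\alpha(n)<n$ satisfy $\alpha(n)\to\infty$ and $\alpha(n)/\ln n\to c\in[0,\infty]$. On metric instances with $\alpha=\alpha(n)$, the infimum of the ratios achievable in randomized polynomial time is $1+\beta(c)$ for $I=J$, and $\max\{2,1+2\beta(c)\}$ in general.

*Proof.* By (1), $\beta$ is continuous on $[0,\infty]$. Instances with bounded $n$ can be solved by enumeration, since at most $\alpha n$ facilities are used. The claim now follows from Theorems 10 and 14. ∎

## 5 Conclusions

For large $\alpha$, the approximability of the metric $p\alpha$CCP is determined by $\alpha/\ln n$. Up to $\alpha=\ln n$, the thresholds are those of the $p$CP, namely 2 for $I=J$ and 3 in general. Beyond this point, the threshold for $I=J$ decreases to 1. The general threshold decreases until $\alpha=\frac2{1-\ln2}\ln n$ and then stays at 2, because a single distant facility can determine the whole $\alpha$-distance of a customer.

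Our algorithm is not designed for practical use. Both $\alpha_0$ and the exponent of its running time depend on $\varepsilon$, and we have not optimized them. For small fixed $\alpha$, including the $p$-second-center problem, Theorem 14 gives the lower bounds 2 and 3, but Theorem 10 does not apply. We also leave open whether the algorithm and the reduction can be derandomized.
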